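# A de Finetti theorem for marginalizing and conditioning in graphical models

Claude

*Autonomous unpublished manuscript*

All exchangeable sequences of random MC graphs which are consistent under marginalizing and conditioning are determined. Each is obtained by superposing a graphon and countably many paths along which the variables are scattered, and every such superposition yields a consistent sequence. For undirected graphs under marginalizing the description is canonical: the extreme laws correspond one-to-one to metric spaces of finite length carrying a measure. The general result rests on the fact that, in a large graph, a path avoiding a random set of vertices can be pieced together from paths each of which was chosen to avoid at most one of them.

*Keywords:* Aldous–Hoover theorem; exchangeability; graph limit; graphical Markov model; latent variable; MC graph; metric measure space; prior distribution; selection

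## 1. Introduction

The variables of a graphical model are usually a small part of a larger system, whose other variables are either ignored or held fixed. Koster (2002) showed that the effect of this can be computed on the graph itself. His MC graphs include undirected graphs, directed acyclic graphs and cyclic path diagrams, and they are closed under marginalizing and conditioning. Other closed classes are the ancestral graphs of Richardson and Spirtes (2002), the summary graphs of Wermuth (2011) and the ribbonless graphs of Sadeghi (2013). Later developments can be found in Lauritzen and Sadeghi (2018) and Meek and Sadeghi (2026).

Closure allows models of different sizes to be compared. Suppose that a statistician has, for every $n$, a prior distribution for a graph $G_n$ on $n$ variables. If the names of the variables carry no information, each prior should be exchangeable. Moreover, the prior for $n$ variables should be the one implied by the prior for $n+1$ variables (see McCullagh 2002 on requirements of this kind). We call such a sequence *coherent*. Coherent sequences also arise without any prior, as the limits obtained when $n$ variables are drawn at random from ever larger graphs. Our objective is to find all of them.

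If dropping a vertex meant deleting it, the answer would be the theorem of Aldous (1981) and Hoover (1979): the laws would be mixtures of graphon models (Lovász and Szegedy 2006; Diaconis and Janson 2008). In a graphical model, however, dropping a vertex creates edges. A Markov chain whose variables are labelled in random order is coherent, although each of its edges disappears as $n$ grows. Whether two variables are adjacent depends on all the other retained variables at once. The general theory of exchangeable arrays describes such a relation by means of a separate random number for every finite set of variables, and does not say which descriptions are coherent.

We give two answers. The first (Theorem 4.1) covers all MC graphs and any mixture of marginalizing and conditioning. It says that, besides a graphon, only one mechanism exists. There are countably many paths, which we call threads, and latent types determine where each variable lies on them. A thread transmits dependence until it is interrupted by a retained variable. No compatibility conditions between these ingredients are needed.

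The second answer (Theorem 5.5) concerns undirected graphs under marginalizing, and includes uniqueness. Distances in $G_n$, divided by $n$, converge to those of a metric space of total length at most one. The variables are independent random points of this space. Those which ever help to separate two others are distributed exactly according to length, and two variables are adjacent when a curve joins them without meeting another such point.

The closest earlier results are the representations of exchangeable partitions (Kingman 1978), partial orders (Janson 2011), and trees and hierarchies (Evans *et al.* 2017; Forman *et al.* 2018). The last two also produce a metric space from purely combinatorial data. All of these concern relations of fixed arity, consistent under restriction. We know of no representation theorem for graphical models, except where the operation reduces to deletion of a vertex. From this literature we borrow the device of using an extra infinite set of indices as a frame of reference (Aldous 1981), and the recovery of a space from a random distance matrix (Vershik 2004).

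Section 2 defines coherent sequences and threaded graphons. Section 3 contains the main step, a splicing result for paths in the limit, and Section 4 deduces the representation. Undirected graphs are treated in Section 5, which can be read directly after Section 2. Section 6 discusses the scope of the results.

## 2. Coherent sequences of MC graphs

A *port* is a pair $(i,\alpha)$, where $i$ is a vertex and $\alpha\in\{h,t\}$ stands for head or tail. An *MC graph* is given by a set of vertices and a set of *edges*, each an unordered pair of not necessarily distinct ports. Thus $(i,t)(j,h)$ is the arrow $i\to j$, $(i,h)(j,h)$ is the arc $i\leftrightarrow j$, and $(i,t)(j,t)$ is the line $i-j$. Each vertex also has a *status*, $m$ or $c$, which says whether it is to be marginalized over or conditioned on when it is dropped. Pure marginalizing is the case in which every status is $m$.

**Convention 2.1.** *The self loops $i\to i$ and $i\leftrightarrow i$ do not affect separation (Koster 2002, Lemma 2.6). We regard them as always present, so that only the self loop $i-i$ is optional.*

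A *visit* to $i$ is a triple $x=(\alpha,i,\beta)$ such that $\alpha=\beta=h$ if and only if $i$ has status $c$. Its entry port is $x^-=(i,\alpha)$ and its exit port is $x^+=(i,\beta)$. A *route* of length $r\ge0$ from a port $p$ to a port $q$ is a sequence of visits $x_1,\dots,x_r$ such that
$$p\,x_1^-,\quad x_1^+x_2^-,\quad\dots,\quad x_r^+q \tag{1}$$
are edges. For $r=0$ this means that $pq$ is an edge. The route *avoids* a set $K$ if it has no visit to a member of $K$. A shortest route avoiding $K$ never uses an entry port twice, so it visits each vertex at most twice.

The *reduction* $G\langle K\rangle$ is the graph on $K$ in which $pq$ is an edge if and only if some route in $G$ from $p$ to $q$ avoids $K$. Let $m$ and $c$ also denote the sets of dropped vertices of each status. Koster (2002, Proposition 3.11 and Theorem 3.13) proves that this is the graph obtained by marginalizing over $m$ and conditioning on $c$, and that $d$ separates $a$ from $b$ in it if and only if $c\cup d$ does so in $G$. Convention 2.1 makes no difference here, since two successive visits joined by one of the added loops can be merged into a single visit. We use the same definition of reduction when $G$ is countable.

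By cutting a route at its visits to $L$, or conversely expanding edges into routes, we obtain the following.

**Fact 2.2.** *Let $K\subseteq L$ and let $p,q$ be ports on $L$. There is a route from $p$ to $q$ avoiding $K$ in $G$ if and only if there is one in $G\langle L\rangle$. In particular, $G\langle L\rangle\langle K\rangle=G\langle K\rangle$.*

Write $[n]=\{1,\dots,n\}$ and $G\langle n\rangle=G\langle[n]\rangle$.

**Definition 2.3.** *A sequence $(G_n)$ of random MC graphs with statuses, $G_n$ having vertex set $[n]$, is* coherent *if, for every $n$, the law of $G_n$ is invariant under permutations of $[n]$ and $G_{n+1}\langle n\rangle=G_n$.*

For finite $K\subset\mathbb N$ put $G_K=G_N\langle K\rangle$, and write $p\sim_Kq$ if some route from $p$ to $q$ in $G_N$ avoids $K$. By Fact 2.2, neither depends on $N$ once $N$ is large enough. If $x$ is a visit outside $K$, then $p\sim_Kx^-$ and $x^+\sim_Kq$ imply $p\sim_Kq$.

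*Remarks 2.4.* (i) Take finite MC graphs whose sizes tend to infinity. Number the vertices of each at random and reduce to the first $n$. Along a subsequence the laws converge for every $n$, and the limit is coherent.

(ii) It would be no more general to impose the two requirements on independence models induced by MC graphs. Choose a graph uniformly among those inducing the $N$th model, reduce it, and take a subsequential limit in law. This gives a coherent sequence of graphs whose independence models have the given law.

By an *exchangeable structure* on a countably infinite index set we mean a countable family of random entries in Borel spaces, each attached to a finite tuple of indices, whose joint law is invariant under finite permutations. The law is then invariant under injections. So a structure on $\mathbb N$ can be extended to one on $\mathbb N\cup Z$, where $Z$ is another countably infinite set. We call the members of $\mathbb N$ *variables* and those of $Z$ *hubs*.

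For a set $F$ of indices with infinite complement, let $\mathcal A_F$ be the $\sigma$-field of events invariant under the finite permutations that fix each member of $F$. We use de Finetti's theorem in the following form (see Kallenberg 2005).

**Fact 2.5.** *Given $\mathcal A_F$, the structure remains exchangeable outside $F$, and the collections of entries attached to $F\cup\{j\}$, $j\notin F$, are independent and identically distributed (i.i.d.).*

We now construct coherent sequences. A *schedule* for a vertex $j$ is a finite, possibly empty, list of visits to $j$ with non-decreasing real *times*. A *thread* from $p$ to $q$ assigns a schedule to every variable. Its *trace* on $[n]$ consists of the edges (1), where $x_1,\dots,x_r$ are its visits to members of $[n]$ in order of time.

Let $\xi_i$ and $\xi_{ij}=\xi_{ji}$ be independent and uniform on $[0,1]$. We call $\xi_i$ the *type* of $i$. Ties in time are broken by type between different variables, and by the order of the list within a schedule.

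**Definition 2.6.** *A* threaded graphon *consists of the following measurable data.*

(a) *A countable set $Z$ of hubs with statuses, and a rule giving the status of variable $i$ as a function of $\xi_i$.*

(b) *A rule, symmetric in $i$ and $j$, giving a set of* direct edges *between variables $i\ne j$ as a function of $(\xi_i,\xi_j,\xi_{ij})$.*

(c) *Countably many* public threads*. Their end ports are on hubs, and the schedule of $j$ is a function of $\xi_j$.*

(d) *Countably many patterns for* private threads*. Variable $i$ owns a thread of a given pattern when $\xi_i$ lies in a given set. Each end of the thread is a specified port of a hub or of the owner. The schedule of $j\neq i$ is a function of $(\xi_i,\xi_j)$, and that of $i$ is empty.*

*Let $H_n$ be the graph on $[n]\cup Z$ formed by the direct edges within $[n]$ and the traces on $[n]$ of the public threads and of the threads owned by members of $[n]$. The sequence* generated *by the threaded graphon is*
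$$G_n=\bigcup_{N\ge n}H_N\langle n\rangle .$$

**Proposition 2.7.** *Every threaded graphon generates a coherent sequence.*

**Proof.** Each edge of $H_N$ is an edge of $H_{N+1}$, or is replaced there by a route visiting only $N+1$. Hence $H_N\langle n\rangle$ increases with $N$, and equals $G_n$ for all large $N$. Fact 2.2 now gives $G_{n+1}\langle n\rangle=G_n$. Exchangeability is immediate. □

*Examples 2.8.* Let every status be $m$.

(i) If there are no threads and all direct edges are arcs, we obtain the graphon models for bidirected graphs. So the variables $\xi_{ij}$ are needed.

(ii) A single public thread between two hubs, with the visit $(h,j,t)$ at time $\xi_j$ for every $j$, gives the randomly ordered Markov chain.

(iii) Take the path diagram $1\rightleftarrows2\rightleftarrows\cdots\rightleftarrows N$, add all arcs $(k-1)\leftrightarrow(k+1)$, and give each end vertex $N$ further children. Retain a child $a$ of one end and a child $b$ of the other. If one inner vertex $k$ is also retained, then $a\leftrightarrow b$ in the reduction, by way of the arc spanning $k$. If two distant inner vertices are retained, then $a$ and $b$ are not adjacent. The route that avoids $k$ has to be fitted to the exact position of $k$. Private threads allow for such routes.

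## 3. Routes in the limit

Throughout this section $(G_n)$ is coherent. We first turn shortest routes into threads.

**Lemma 3.1.** *The family $(G_K)$ is part of an exchangeable structure which contains, for all ports $p,q$ and finite sets $K$, a number $\ell=\ell_K(p,q)\in[0,2]\cup\{\infty\}$ and, when $\ell<\infty$, a thread $Q_K(p,q)$ from $p$ to $q$. The following hold almost surely.*

(i) *$\ell<\infty$ if and only if $p\sim_Kq$, and $\ell_J(p,q)\le\ell$ for $J\subseteq K$. Each schedule of $Q_K(p,q)$ has at most two visits, with times in $[0,\ell]$. Members of $K$ are not visited.*

(ii) *Let $F$ be a finite set containing $K$ and the vertices of $p$ and $q$. Given $\mathcal A_F$, the schedules of the indices $j\notin F$ are i.i.d., and the expected number of visits to $j$ during an interval $I\subseteq[0,\ell]$ is the length of $I$.*

(iii) *Say that a visit $x$* precedes *a visit $y$ if its time $\tau(x)$ is smaller, or if it comes earlier in the same schedule. Regard $p$ as the exit port of a dummy visit at time $0$ preceding all others, and $q$ as the entry port of a dummy visit at time $\ell$ following all others. If $x$ precedes $y$, then*
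$$\ell_K(x^+,y^-)\le\tau(y)-\tau(x).$$
*If, in addition, every other genuine visit to a finite set $L$ precedes $x$ or follows $y$, then $x^+\sim_Ly^-$.*

**Proof.** Fix $N$. For all $p,q,K$ within $[N]$ choose, independently and uniformly, a shortest route in $G_N$ from $p$ to $q$ avoiding $K$, if there is one. Let $\ell$ be its length divided by $N$, or $\infty$ if there is none, and give its $s$th visit the time $s/N$. Give default values to entries involving larger indices.

Together with $(G_K)$, these lengths and schedules form a random point in a countable product of compact metric spaces, in which we treat $\infty$ as an isolated value. Take a subsequential limit in law as $N\to\infty$. The limit is exchangeable, and the law of $(G_K)$ is unchanged.

Each instance of (i) and (iii) holds at every sufficiently late stage, and its failure is an open condition. It therefore holds in the limit.

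The first assertion of (ii) is Fact 2.5. For the second, let $\varphi$ be continuous on $[0,2]$, and let $S_j$ be the sum of $\varphi$ over the times of the visits to $j$. At stage $N$, the mean of $S_j$ over $[N]\setminus F$ differs from $\int_0^\ell\varphi$ by a uniform $o(1)$. By symmetry, a fixed set $J$ of $M$ indices outside $F$ behaves as a simple random sample from $[N]\setminus F$. So in the limit
$$E\Big[\Big(\frac1M\sum_{j\in J}S_j-\int_0^\ell\varphi\Big)^2;\ \ell<\infty\Big]\le\frac{4\|\varphi\|_\infty^2}{M}.$$
Letting $M\to\infty$ gives $E[S_j\mid\mathcal A_F]=\int_0^\ell\varphi$ on $\{\ell<\infty\}$. A countable dense set of functions $\varphi$ gives (ii). □

Call the pair $pq$ *permanent* if $p\sim_Lq$ for every finite $L$, and add the indicators of permanence to the structure. Now extend the structure to $\mathbb N\cup Z$. The threads then have schedules for hubs as well.

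Three almost sure consequences of (ii) will be used. An index that carries neither $p$ nor $q$ is never visited at time $0$, at time $\ell$, or at the same time as another index. If $\ell=0$, it is not visited at all. If $\ell>0$, the times of the visits to hubs are dense in $[0,\ell]$.

The thread $Q_K(p,q)$ was chosen with knowledge of the whole of $K$. We show that threads which know at most one variable suffice. Write $\ell_k$ and $Q_k$ for $\ell_{\{k\}}$ and $Q_{\{k\}}$. The *basic threads of a variable $k$* are those among
$$Q_k(u,v),\qquad Q_k(p,v),\qquad Q_k(u,p)$$
that exist, where $u,v$ are hub ports and $p$ is a port of $k$. The *public basic threads* are the existing threads $Q_\emptyset(u,v)$ between hub ports.

Let $K$ be a non-empty finite set of variables. An ordered pair of ports is *$K$-linked* if they are the ends of a basic thread, public or belonging to a member of $K$, which does not visit $K$. A *$K$-chain* from $p$ to $q$ is a non-empty sequence of hub visits such that all the pairs (1) are $K$-linked. Let $Y_k$ be the collection of entries whose indices all lie in $Z\cup\{k\}$.

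**Proposition 3.2.** *Let $p,q$ be ports on $K\cup Z$. There is an event $\Lambda_K(p,q)$, determined by $(Y_k:k\in K)$, such that almost surely*
$$0<\ell_K(p,q)<\infty\ \Rightarrow\ \Lambda_K(p,q)\ \Rightarrow\ \text{there is a $K$-chain from $p$ to $q$}\ \Rightarrow\ p\sim_Kq .$$

**Proof.** The last implication follows from Lemma 3.1(iii) by concatenation. For the others, put
$$\varepsilon(\delta)=\max P\big(0<\ell_J(u,v)\le\delta\big),$$
the maximum being over all ports $u,v$ and all $J$ with $|J|\le1$. By exchangeability only finitely many laws occur here, so $\varepsilon(\delta)\to0$ as $\delta\to0$. Put $o(p)=\{k\}$ if $p$ is on the variable $k$, and $o(p)=\emptyset$ if it is on a hub. Define $o(q)$ in the same way.

Fix $\delta\in(0,1)$ and $M$ hubs carrying neither $p$ nor $q$, and let $x,y$ range over visits to these hubs. We define three kinds of *short step*:

- $(x,y)$ is short if $\ell_k(x^+,y^-)\le\delta$ for every $k\in K$;
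- $(p,x)$ is short if $\ell_{o(p)}(p,x^-)\le\delta$;
- $(y,q)$ is short if $\ell_{o(q)}(y^+,q)\le\delta$.

A short step is *bad* if the corresponding pair of ports is not $K$-linked.

We first bound the probability of a bad step. Suppose that $(x,y)$ is bad, with $x$ and $y$ at distinct hubs $z$ and $z'$. Then $Q_\emptyset(x^+,y^-)$ visits some $k\in K$, and $Q_k(x^+,y^-)$ visits some $k'\in K\setminus\{k\}$. Apply Lemma 3.1(ii), first with $F=\{z,z',k\}$ and then with $F=\{z,z'\}$. Omitting the arguments $(x^+,y^-)$, we get
$$\begin{aligned}P(Q_\emptyset\text{ visits }k,\ \ell_k\le\delta,\ Q_k\text{ visits }k')&\le\delta\,P(Q_\emptyset\text{ visits }k,\ \ell_\emptyset\le\delta)\\&\le\delta\,E[\ell_\emptyset;\ \ell_\emptyset\le\delta]\ \le\ \delta^2\varepsilon(\delta).\end{aligned}$$
A single application shows likewise that a step $(p,x)$ or $(y,q)$ is bad with probability at most $|K|\delta\varepsilon(\delta)$.

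Let $B_2$ count the bad steps $(x,y)$, and let $B_1$ count the other bad steps. At most $16M$ steps have both visits at one hub. Hence
$$\beta:=\frac{25B_2}{(\delta M)^2}+\frac{5B_1}{\delta M}\qquad\text{satisfies}\qquad E\beta=O\Big(\varepsilon(\delta)+\frac1{\delta^2M}\Big), \tag{2}$$
with a constant depending only on $|K|$.

A *ladder* is a sequence of disjoint sets $A_1,\dots,A_r$, $r\ge1$, each containing at least $\delta M/5$ visits to our hubs, such that all steps in
$$\{p\}\times A_1,\quad A_1\times A_2,\quad\dots,\quad A_r\times\{q\}$$
are short. Given a ladder, choose $x_s\in A_s$ independently and uniformly. Since the sets are disjoint, the expected number of bad steps used is at most $\beta$. So if $\beta<1$, any ladder yields a $K$-chain.

Now suppose that $\delta\le\ell_K(p,q)<\infty$. Partition $[0,\ell_K(p,q)]$ into $r=\lceil2\ell_K(p,q)/\delta\rceil\le6/\delta$ equal intervals. Their length lies between $\delta/3$ and $\delta/2$. Let $A_s$ consist of the visits of $Q_K(p,q)$ to our hubs during the $s$th interval. By Lemma 3.1(i) and (iii), all the required steps are short. By Lemma 3.1(ii), $|A_s|$ is conditionally a sum of $M$ independent terms with values in $\{0,1,2\}$, with mean at least $\delta M/3$ and variance at most $\delta M$. Chebyshev's inequality gives
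$$P\big(\delta\le\ell_K(p,q)<\infty\text{ and there is no ladder}\big)=O\Big(\frac1{\delta^2M}\Big). \tag{3}$$

Choose $\delta_j\to0$ and $M_j$ so that the bounds in (2) and (3) are summable in $j$. Let $\Lambda_K(p,q)$ be the event that a ladder with parameters $(\delta_j,M_j)$ exists for all large $j$. It is determined by $(Y_k:k\in K)$, because shortness is. The first two implications follow from the Borel–Cantelli lemma. □

**Corollary 3.3.** *Let $p,q$ be ports on $K\cup Z$. Up to null sets, the following hold.*

(i) *If both are on $K$, then $p\sim_Kq$ if and only if $pq$ is permanent or $\Lambda_K(p,q)$ occurs.*

(ii) *If at least one is on a hub, the event $p\sim_Kq$ is determined by $(Y_k:k\in K)$.*

**Proof.** (i) If $\ell_K(p,q)=0$, then $Q_K(p,q)$ has no visits, so $pq$ is permanent by Lemma 3.1(iii). The rest is Proposition 3.2.

(ii) The set $J=o(p)\cup o(q)$ has at most one member. If $\ell_K(p,q)=0$ then $\ell_J(p,q)=0$. If $\ell_J(p,q)=0$ then $Q_J(p,q)$ visits no variable, so $p\sim_Kq$. The event in question is therefore $\Lambda_K(p,q)\cup\{\ell_J(p,q)=0\}$. □

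## 4. The representation theorem

The Aldous–Hoover theorem (Kallenberg 2005, Theorem 7.22) states that a jointly exchangeable array $(Y_{ij})_{i\ne j}$ with values in a Borel space can be written, almost surely on an enlarged probability space, as
$$Y_{ij}=f(\xi_0,\xi_i,\xi_j,\xi_{ij}). \tag{4}$$
Here $f$ is measurable and $\xi_0$ is a further independent uniform variable. In a *mixture* of threaded graphons, the data of Definition 2.6 may depend measurably on $\xi_0$.

**Theorem 4.1.** *A sequence of random MC graphs is coherent if and only if it has the law of the sequence generated by a mixture of threaded graphons. The mixture can be chosen so that $G_n=H_n\langle n\rangle$ almost surely for every $n$.*

**Proof.** Sufficiency follows from Proposition 2.7. For necessity, take the structure of Section 3, let $Y_{ij}$ be the collection of entries with indices in $Z\cup\{i,j\}$, and write it in the form (4).

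The collection $Y_i$ can be read from both $Y_{ij}$ and $Y_{ik}$, which are independent given $(\xi_0,\xi_i)$. So it is almost surely a function of $(\xi_0,\xi_i)$. Similarly, the entries involving only hubs are functions of $\xi_0$. This provides the statuses.

Take the permanent pairs on distinct variables as direct edges. Represent a permanent loop $i-i$ by a private thread with empty schedules. Take the public basic threads as public threads, disregarding their visits to hubs.

The basic threads of a variable $i$ are almost of the form required in Definition 2.6(d). The difficulty is that the schedule of $j$ may depend on $\xi_{ij}$. We show that this dependence is inessential, and then remove it.

Fix $K=[n]$. Call a pair $u,v$ of ports on $K\cup Z$ *safe* in each of the following cases:

- one of them is on a hub, and $u\sim_Kv$;
- there is a hub visit $w$ with $u\sim_Kw^-$ and $w^+\sim_Kv$;
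- both are on the same variable, and $uv$ is permanent.

A safe pair satisfies $u\sim_Kv$. By Corollary 3.3(ii), safety is almost surely determined by $\xi_0,\dots,\xi_n$.

Every edge in the trace on $K$ of a basic thread, public or belonging to a member of $K$, is safe. If the edge has a hub port, this follows at once from Lemma 3.1(iii). If it joins two visits, genuine or dummy, at different times, there is a hub visit strictly between them, and we apply Lemma 3.1(iii) twice. Otherwise it joins two simultaneous visits to one variable. No other visit has that time, so the pair is permanent.

Now give each variable $i$ further random numbers $a_i^s$ and $U_i^{s,l}$, for $s,l\ge1$, independent of each other and of everything else. The $a_i^s$ are geometric on $\mathbb N$ and the $U_i^{s,l}$ are uniform. Put
$$\zeta_{ij}^s=U_i^{s,a_j^s}+U_j^{s,a_i^s}\pmod 1 .$$
These variables have two properties.

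1. For fixed $s$ and $i$, the $\zeta^s_{ij}$ with $j\ne i$ are i.i.d. uniform and independent of the $\xi$'s.
2. Given that $a_1^s,\dots,a_n^s$ are distinct, the same is true of all the $\zeta_{ij}^s$ with $i<j\le n$. Almost surely this distinctness occurs for some $s$.

For every $s$, give $i$ a private copy of each of its basic threads, with the schedules computed from (4) using $\zeta^s_{ij}$ in place of $\xi_{ij}$. Code $\xi_i$ and the new numbers of $i$ as a single uniform type. After modification on null sets, we have a mixture of threaded graphons. It remains to show that $H_n\langle n\rangle=G_n$.

The traces of the basic threads of $i$ are safe for almost every value of $\xi_0,\dots,\xi_n$ and $(\xi_{ij})_j$. By property 1, the traces of the copies are safe too. Hence every edge $uv$ of $H_n$ satisfies $u\sim_Kv$. A route in $H_n$ avoiding $K$ visits only hubs, so concatenation gives $H_n\langle n\rangle\subseteq G_n$.

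Conversely, let $pq$ be an edge of $G_n$. If it is permanent, it belongs to $H_n$. Otherwise $\Lambda_K(p,q)$ occurs, by Corollary 3.3(i). This event is determined by $\xi_0,\dots,\xi_n$, and by Proposition 3.2 it yields a $K$-chain for almost every value of $(\xi_{ij})_{i<j\le n}$. By property 2, for some $s$ there is such a chain made of public threads and $s$th copies. None of these threads visits $K$, so the trace of each is a single edge. The chain is thus a route in $H_n$ avoiding $K$.

So $H_n\langle n\rangle=G_n$ for all $n$. By Fact 2.2, also $H_N\langle n\rangle=G_n$ for all $N\ge n$. □

Direct edges do not touch hubs, so they take no part in the routes of positive length that form $H_n\langle n\rangle$. This gives the following.

**Corollary 4.2.** *Every coherent sequence can be realized so that $G_n$ is the union of a graph determined by $\xi_0,\dots,\xi_n$ and of direct edges which persist for all $n$. In particular, given $\xi_0$ and the types, the edges of $G_n$ at different pairs of variables are independent.*

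Koster (2002, Section 5) notes that some MC graphs cannot be obtained from any directed graph, and so lack a data generating process. Coherence under marginalizing rules these out.

**Proposition 4.3.** *Let $(G_n)$ be coherent, with every status $m$. Almost surely, each $G_n$ is obtained from a directed, possibly cyclic, graph by marginalizing and conditioning.*

**Proof.** It suffices to show that every end-point $a$ of a line carries the loop $a-a$. We can then replace each arc by a new common parent of status $m$, and each line, including each such loop, by a new common child of status $c$.

Fix a finite set $T$ and $a\in T$. Let $B$ be the set of $v\notin T$ for which $G_{T\cup\{v\}}$ contains $a-v$ but not $a-a$. We show that $|B|\le2$. By exchangeability, $B$ is then almost surely empty.

Suppose that $u,v,w\in B$ are distinct, and work in a large $G_N$. A *hook* is a configuration $a\to i_1\to\cdots\to i_r-y$, with $r\ge0$, in which the $i_s$ are distinct and neither they nor $y$ lie in $T$. Running along a hook and back gives a route from $(a,t)$ to itself. Hence every hook contains $u$, $v$ and $w$.

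Follow a route from $(a,t)$ to $(v,t)$ avoiding $T\cup\{v\}$ until it first reaches a tail port, and delete directed cycles. The result is a hook in which $v$ is not among the $i_s$, so that $y=v$. There is a similar hook for $u$, on which we may assume that $v$ comes before $w$. Follow the hook of $v$ as far as $w$, continue along the hook of $u$, and delete directed cycles. This gives a hook without $v$, a contradiction. □

## 5. Undirected graphs

In this section all edges are lines, every status is $m$, and self loops are disregarded. Thus $i\sim_Kj$ means that some path joins $i$ and $j$ with no intermediate point in $K$. Everything applies equally to bidirected graphs with every status $c$. Let $D_N(i,j)$ be the least number of intermediate points on a path from $i$ to $j$ in $G_N$, or $\infty$ if there is no path.

### 5.1. Sampling from a space of finite length

We write $\lambda$ for length, that is, one-dimensional Hausdorff measure, and $B(x,r)$ for an open ball. A *geodesic* is an isometric image of a compact interval. A space is *geodesic* if any two of its points are joined by one.

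**Definition 5.1.** *A* metric network *is a pair $(X,\nu)$. Here $X$ is a countable, possibly empty, union of compact geodesic spaces at infinite distance from one another, and $\nu$ is a Borel measure on $X$. We require that $\lambda(X)+\nu(X)\le1$ and that $\lambda+\nu$ gives positive mass to each component.*

*Independently, each variable $i$ becomes a* cut *at a point $x_i$ with probability $\lambda(dx_i)$, a* tag *at $x_i$ with probability $\nu(dx_i)$, and* isolated *otherwise. In the* sampled *graph $G_n$, two non-isolated variables $i,j$ are adjacent if and only if some continuous curve from $x_i$ to $x_j$ misses $x_k$ for every cut $k\in[n]\setminus\{i,j\}$.*

An interval of length one gives a random path, and a circle of length one gives a random cycle. If all components are points, we obtain disjoint cliques on the blocks of Kingman's (1978) paintbox partition. Examples with infinitely many cycles and a dense set of branch points are also allowed.

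We use two results from geometric measure theory, both valid in metric spaces. *Gołąb's theorem* says that $\lambda(Y)\le\liminf\lambda(Y_s)$ when compact connected sets $Y_s$ converge to a compact set $Y$ in Hausdorff distance (see Alberti and Ottolini 2017). The *density theorem* says that, for a Borel set $A$ with $\lambda(A)<\infty$, we have $\lambda(A\cap B(x,r))=o(r)$ at $\lambda$-almost every $x\notin A$ (Federer 1969, 2.10.19).

Call $\rho>0$ a *good radius* at $x$ if the sphere of radius $\rho$ about $x$ consists of exactly two points, at distance $2\rho$ from each other. The next lemma is standard.

**Lemma 5.2.** *Let $X$ be a compact geodesic space and let $o\in X$.*

(i) *There are increasing finite trees $T_s\subseteq X$, each a union of geodesics from $o$, with $\lambda(T_s)\to\lambda(X)$.*

(ii) *If $\lambda(X)<\infty$, then $\lambda$-almost every point has arbitrarily small good radii.*

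**Proof.** (i) Let $(y_s)$ be dense and put $T_0=\{o\}$. Take a geodesic from $o$ to $y_s$, and add to $T_{s-1}$ the part after its last point in $T_{s-1}$. The trees converge to $X$, and Gołąb's theorem applies.

(ii) By (i), it is enough to consider inner points $x$ of a geodesic $\gamma$. At almost every such point $\lambda(B(x,r)\setminus\gamma)=o(r)$. Distance from $x$ is a 1-Lipschitz function, so the radii below $r$ whose spheres are not contained in $\gamma$ have measure $o(r)$. All other sufficiently small radii are good. □

**Proposition 5.3.** *The sequence sampled from a metric network is coherent. Almost surely $D_N(i,j)/N\to d(x_i,x_j)$ for all non-isolated $i,j$, and the sequence determines $(X,\nu)$ up to a measure-preserving isometry.*

**Proof.** Almost surely no cut shares its position with another variable. Coherence follows by concatenating curves at $x_{n+1}$, and conversely by splitting a simple curve there.

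Condition on $x_i$ and $x_j$, and let $L=d(x_i,x_j)$. The case $L=\infty$ is clear. Otherwise a geodesic between the two points carries $(L+o(1))N$ cuts from $[N]$, and successive ones are adjacent. So $\limsup D_N(i,j)/N\le L$.

Conversely, a shortest path in $G_N$ yields a simple curve from $x_i$ to $x_j$ meeting at most $D_N(i,j)+2$ cuts. We show that every such curve meets nearly $LN$ cuts. Assume that $L>0$, fix $\varepsilon>0$, and work in the component of $x_i$. Call $d(x_i,x)$ the *level* of $x$. By Lemma 5.2, there is a tree $T$ of geodesics from $x_i$ whose complement has length less than $\varepsilon$. The set $E$ of levels of points outside $T$ then has measure less than $\varepsilon$.

Remove from $[0,L]$ open neighbourhoods, of total length less than $\varepsilon$, of the levels of the root, leaves and branch points of $T$. Over each of the finitely many remaining intervals, $T$ consists of finitely many disjoint *branches*, each parametrized isometrically by level. Let $\eta>0$ be a lower bound for the distance between distinct branches over any one interval. Subdivide into finitely many intervals $I$ of length at most $\varepsilon\eta$.

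A simple curve from $x_i$ to $x_j$ contains, for each $I$, a piece whose set of levels is $I$, and these pieces can be chosen with disjoint interiors. A piece meeting two branches has length at least $\eta$. Since $\lambda(X)\le1$, this happens for at most $1/\eta$ intervals, of total length at most $\varepsilon$. For any other $I$, the piece contains all the points of one branch with levels in $I\setminus E$. There are only finitely many sets of this form. Applying the law of large numbers to them shows that all the curves simultaneously meet at least $(L-3\varepsilon-o(1))N$ cuts.

Finally, $\lambda+\nu$ has full support. Hence the isolated variables are those that never have a neighbour, and $X$ is the completion of the others under the limiting distance. The measure $\lambda+\nu$ is the limit of the empirical measures, and $\lambda$ is determined by the metric. □

### 5.2. The metric of a coherent sequence

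Now let $(G_n)$ be any coherent sequence of undirected graphs. Connectedness of two variables does not depend on $N$, so it partitions $\mathbb N$ into *classes*.

**Lemma 5.4.** *Almost surely the following hold.*

(i) *The limit $d(i,j)=\lim D_N(i,j)/N$ exists and is a pseudometric on each class. If $i\ne j$ and $d(i,j)=0$, then $i$ and $j$ are adjacent in every $G_N$ containing them.*

(ii) *Each class $A$ is totally bounded, and*
$$\max_{i,j\in A\cap[N]}\big|D_N(i,j)/N-d(i,j)\big|\to0. \tag{5}$$

**Proof.** (i) Work on the event that $i\ne j$ are connected, and put $R_N=D_N(i,j)/(N-2)$. For $N<N'$, choose a shortest path from $i$ to $j$ in $G_{N'}$ uniformly at random. Condition on the events invariant under permutations of $[N']\setminus\{i,j\}$. The number of intermediate points of the path in $[N]$ is then hypergeometric with mean $(N-2)R_{N'}$, and it is at least $D_N(i,j)$.

So $(R_N)$ is a bounded reversed supermartingale, and converges. Its defining inequality also gives $E[R_N;\ d(i,j)=0]=0$, which is the adjacency assertion. The triangle inequality passes to the limit.

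(ii) Suppose that $r\ge2$ members of $A$ are more than $\varepsilon$ apart. For large $N$, the balls of radius $\varepsilon N/2$ about them in $G_N$ are disjoint, and each has at least $\varepsilon N/2$ vertices. Thus $r\le2/\varepsilon$.

Hoeffding's (1963) inequality for sampling without replacement gives
$$P(R_N>R_{N'}+\varepsilon)\le\exp\{-2\varepsilon^2(N-2)\}.$$
Let $N'\to\infty$, and sum over $i,j\le N$ and over $N$. We obtain $D_N(i,j)/N\le d(i,j)+o(1)$, uniformly in $i,j\le N$. For the reverse inequality, fix a finite $\varepsilon$-net in $A$, and let $u,v$ be members of it within $\varepsilon$ of $i,j$. Then
$$D_N(i,j)\ge D_N(u,v)-D_N(u,i)-D_N(j,v)-2\ge\big(d(i,j)-4\varepsilon-o(1)\big)N,$$
again uniformly. □

By (5), within a class the edges of $G_N$ have $d$-length $o(1)$, and shortest paths in $G_N$ are geodesic for $d$ up to an error $o(1)$.

### 5.3. Classification

**Theorem 5.5.** *A sequence of random undirected graphs is coherent under marginalizing if and only if its law is a mixture of laws sampled from metric networks. The mixing distribution is unique. The extreme coherent laws correspond one-to-one to metric networks, up to measure-preserving isometry.*

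**Proof.** Sufficiency is Proposition 5.3. Under a sampled law, the graphs $G_K$ for disjoint sets $K$ are independent, so the law can be recovered from one realization by the law of large numbers. Together with Proposition 5.3, this gives the last two assertions once necessity is proved.

Let $(G_n)$ be coherent. Say that $k$ is *pivotal* for $(a,b,K)$ if $a,b,k$ are distinct and outside the finite set $K$, and $a\sim_Kb$ holds but $a\sim_{K\cup\{k\}}b$ does not. Call $k$ a cut if it is pivotal for some triple, isolated if its class is $\{k\}$, and a tag otherwise.

*Step 1: the space.* Extend the exchangeable structure formed by $(G_K)$, $d$ and this classification to $\mathbb N\cup Z$. By (5), a non-isolated index has other indices arbitrarily close to it. By Fact 2.5, it has both hubs and variables arbitrarily close to it. Let $X$ be the completion of the non-isolated hubs, with points at distance zero identified. Every non-isolated variable $i$ then has a position $x_i\in X$, and these positions are dense.

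The components of $X$ are compact by Lemma 5.4. By (5) they have approximate midpoints, so they are geodesic.

From now on we condition on $\mathcal A_Z$. Then $X$ is fixed, and the kinds and positions of the variables are i.i.d. Let $\kappa(E)$ and $\nu(E)$ be the probabilities that a variable is a cut in $E$ and a tag in $E$, respectively. By density, $\kappa+\nu$ charges every component. We must show that $\kappa=\lambda$ and that adjacency follows the rule of Definition 5.1. We shall identify variables with their positions when speaking of distances.

*Step 2: $\kappa\ge\lambda$.* Let $\gamma$ be a geodesic of length $L$, and let $U_\varepsilon$ be its $\varepsilon$-neighbourhood. Consider the paths of $G_N$ that stay in $U_\varepsilon$ and join the $\varepsilon$-balls about the two ends of $\gamma$. Choose a shortest one, $\pi_{N,\varepsilon}$, uniformly at random, and let it be empty if there is none. By joining variables that lie closely spaced along $\gamma$, and by (5), we see that for large $N$ it exists and
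$$(L-3\varepsilon)N\le|\pi_{N,\varepsilon}|\le(L+\varepsilon)N. \tag{6}$$
The path has no chord. Each intermediate point is therefore pivotal for its two neighbours and the rest of $[N]$, and so is a cut. The law of large numbers gives $\kappa(U_\varepsilon)\ge L-3\varepsilon$, and hence $\kappa(\gamma)\ge L$.

The same holds for all subsegments, so $\kappa\ge\lambda$ on every geodesic. By Lemma 5.2(i), $\lambda(X)\le1$, countably many geodesics carry $\lambda$, and $\kappa\ge\lambda$.

*Step 3: $\kappa$ is absolutely continuous with respect to $\lambda$.* Let $E$ be compact with $\lambda(E)=0$. Fix $(a,b,K)$, and let $W$ be the set of variables in $E$ that are pivotal for it. We show that $W$ has limiting frequency zero. By Fact 2.5 it is then empty, and taking all triples gives $\kappa(E)=0$.

Order $W\cap[N]$ along a path from $a$ to $b$ in $G_N$ avoiding $K$. Any path avoiding $K$ between two members of $W$ must contain all the members between them, since otherwise one of these could be bypassed. This has two consequences. By Lemma 5.4(i), at most two members of $W$ share a position. By (5), a set whose diameter $\Delta$ is less than its distance from the positions of $K$ contains at most $(\Delta+o(1))N$ members of $W\cap[N]$.

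Now choose balls about the positions of $K$ which, with their centres removed, have total $(\kappa+\nu)$-mass less than $\varepsilon$. Cover the part of $E$ outside these balls by finitely many sets of the kind just described, with diameters summing to less than $\varepsilon$. The frequency of $W$ is then at most $2\varepsilon$, as required.

It follows that, almost surely, no cut shares its position with another variable. By Lemma 5.2(ii), every cut has arbitrarily small good radii.

*Step 4: a cut cannot be bypassed locally.* Let $k$ be pivotal for $(a,b,K)$. Take a good radius $\rho$ at $x_k$ so small that $B(x_k,3\rho)$ contains no member of $K\cup\{a,b\}$. Let $y,y'$ be the two points of the sphere. By compactness, points at distance $\rho+o(1)$ from $x_k$ lie within $o(1)$ of $y$ or $y'$. We claim that, for large $N$,

(∗) every path of $G_N$ within $B(x_k,2\rho)$ from $B(y,\rho/4)$ to $B(y',\rho/4)$ contains $k$.

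Take a path from $a$ to $b$ avoiding $K$. It contains $k$. Its first and last vertices in $B(x_k,\rho)$, say $u$ and $v$, each lie in one of the two small balls. By (5), a shortest path between two vertices of the same small ball misses $K\cup\{k\}$. So if (∗) failed, we could join $u$ to $v$ without meeting $K\cup\{k\}$, whichever balls they lie in. This contradicts pivotality.

*Step 5: $\kappa=\lambda$.* Return to $\gamma$ and $\pi_{N,\varepsilon}$. Suppose that variable $1$ is a cut at an inner point of $\gamma$, and take a small good radius $\rho$ there. The points $y,y'$ lie on $\gamma$, on opposite sides of $x_1$. The path $\pi_{N,\varepsilon}$ follows $\gamma$ from end to end within distance $\varepsilon$, in steps of size $o(1)$. Hence, for all sufficiently small $\varepsilon$ and then all large $N$, it contains a path as in (∗), and so contains $1$.

On the other hand, symmetry and (6) give
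$$\limsup_NP(1\in\pi_{N,\varepsilon})=\limsup_NE|\pi_{N,\varepsilon}|/N\le L+\varepsilon .$$
Apply Fatou's lemma, first as $N\to\infty$ and then along a sequence $\varepsilon\to0$. Since $\kappa$ has no atoms, we get $\kappa(\gamma)\le L$. Thus $\kappa=\lambda$ on every geodesic, and by Steps 2 and 3 on all of $X$. In particular, $(X,\nu)$ is a metric network.

*Step 6: adjacency.* Let $i,j\in[n]$ belong to the same class, and let $C$ be the set of cuts in $[n]\setminus\{i,j\}$. The other variables are never pivotal, so they can be added to $C$ one at a time without affecting the relation $i\sim_Cj$. Hence $i$ and $j$ are adjacent in $G_n$ if and only if $i\sim_Cj$.

A curve from $x_i$ to $x_j$ missing the positions of $C$ stays at positive distance from them. Joining closely spaced variables along it by shortest paths in $G_N$ shows that $i\sim_Cj$.

Conversely, suppose that $i\sim_Cj$. For $k\in C$ choose radii $\rho_k$ as in Step 4, so small that the balls $B(x_k,3\rho_k)$ are disjoint and miss $x_i$ and $x_j$. For large $N$, take a path from $i$ to $j$ in $G_N$ avoiding $C$. By (∗), each maximal run of its vertices inside a ball $B(x_k,\rho_k)$ begins and ends within $o(1)$ of the same point of the sphere. Delete these runs. What remains is a sequence from $x_i$ to $x_j$, outside all the balls $B(x_k,\rho_k)$, with steps of size $o(1)$. Joining its successive points by geodesics gives a curve that misses the positions of $C$. □

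Priors on decomposable graphs are of particular interest in Bayesian analysis (see Byrne and Dawid 2015). The coherent ones can now be listed.

**Corollary 5.6.** *A coherent sequence consists almost surely of decomposable graphs if and only if, almost surely, every component of its metric network is a real tree.*

**Proof.** Distances in a connected chordal graph satisfy the four-point condition up to a universal additive constant (Brinkmann *et al.* 2001). By Proposition 5.3 the limiting metric satisfies it exactly, and a geodesic space with this property is a real tree.

Conversely, suppose that a graph sampled from real trees has a chordless cycle of length at least four, with successive vertices $a,k,b$. The neighbours of a tag are pairwise adjacent, so all vertices of the cycle are cuts. The geodesic from $x_a$ to $x_b$ lies in the union of their geodesics to $x_k$. As $a$ and $b$ are not adjacent, it contains $x_k$. But the rest of the cycle gives a curve from $x_a$ to $x_b$ missing $x_k$, which is impossible in a real tree. □

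## 6. Concluding remarks

In view of Remark 2.4(i), Theorem 4.1 describes every limit that can be reached by observing a few random variables of a large graphical model. This holds whatever the size, density or feedback structure of the model. The limits contain dependence of two kinds. Direct edges survive however many further variables are observed, and may be as irregular as a graphon allows. Every edge that can be removed by further observation is carried by one-dimensional threads and is determined by the types. Other ways of sampling a large graph, and the invariances they induce, are studied by Orbanz (2017).

Proposition 3.2 recalls the restoration lemma of Afek *et al.* (2002). That lemma says that, after $r$ edges of an unweighted undirected graph fail, a shortest path can be formed from at most $r+1$ of the original shortest paths. Here the graphs have directions and the failures are at vertices. What makes splicing possible is that the failures are random. A piece of length $\delta$ can be chosen from a set of pairs of measure of order $\delta^2$, whereas the pairs that need to know two failures have measure $o(\delta^2)$.

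A threaded graphon is not determined by the sequence it generates. We have obtained a canonical limit object only in the setting of Section 5, and finding one for directed graphs remains open. Our results also concern graphs and their independence models only. Which coherent laws on graphs can be accompanied by coherent priors on faithful distributions is a further question.
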